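\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tp}{\tau^+}
\newcommand{\tm}{\tau^-}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\SPS}{SPONGE$_{sym}$}

\title{A short analysis of regularized spectral clustering\\ for signed networks}
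\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantees of Cucuringu, Singh, Sulem and Tyagi for clustering a Signed Stochastic Block Model with symmetric SPONGE and with the symmetric Signed Laplacian. For sparse graphs, their proofs depend on the graph decomposition of Le, Levina and Vershynin, which is built by iterating Grothendieck--Pietsch factorization. We replace it with one degree-weighted inequality for the centered adjacency matrix. The proof of this inequality takes about a page and consists of a Chernoff bound, a union bound and the Cauchy--Schwarz inequality.

With direct estimates of the two eigengaps, this yields all the main results of that paper, in the dense and sparse regimes, under weaker hypotheses. Two of the printed statements require a correction; we give counterexamples and prove the corrected versions. The guarantee for the Signed Laplacian now covers arbitrary cluster sizes, as those authors conjectured.
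\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\paragraph{Signed graphs.}
An edge of a signed graph records either agreement or disagreement between its endpoints. To cluster such a graph, one looks for $k$ groups with mostly positive edges inside them and mostly negative edges between them. Two widely used spectral methods are based on the Signed Laplacian \cite{KSL} and on the generalized eigenproblem SPONGE \cite{CDGT}. Cucuringu, Singh, Sulem and Tyagi \cite{CSST} showed that the normalized versions of both approximately recover $k\ge2$ planted clusters. Our purpose is to give a simpler proof of their results.

\paragraph{Spectral clustering and regularization.}
A proof of this kind needs an eigengap for the expected graph and a bound on the random fluctuation in spectral norm. The second is the hard part when the expected degree is bounded. The normalized Laplacian then fails to concentrate, and one first adds a small weight to every pair of nodes \cite{ACBL}. We prove from first principles that this restores concentration, by an argument that makes no distinction between signed and unsigned graphs.

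\paragraph{Paper outline.}
Section~\ref{sec:setup} defines the algorithms and the model. Section~\ref{sec:results} states the results and checks that they imply those of \cite{CSST}. Section~\ref{sec:conc} proves the concentration bounds, with the central argument in Section~\ref{sec:key}. Sections~\ref{sec:sponge} and~\ref{sec:lap} apply them to the two algorithms, and Section~\ref{sec:end} concludes. The appendices contain three standard tools and the two counterexamples.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $J=\one\one^\top$ for the all-ones matrix. The $j$-th row of $M$ is $M_{j*}$. For symmetric $M$, the columns of $V_m(M)$ are orthonormal eigenvectors for its $m$ smallest eigenvalues. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere.

For a symmetric $A\in\{0,\pm1\}^{n\times n}$, let $|A|$ be its entrywise absolute value and $D$ the diagonal matrix of degrees $D_i=\sum_j|A_{ij}|$. For $|\kappa|\le\gamma$, put
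\[
L(A;\gamma,\kappa)=I-(D+\gamma I)^{-1/2}\Big(A+\frac{\kappa}{n}J\Big)(D+\gamma I)^{-1/2}.
\]
When $A$ is random, $\cL(A;\gamma,\kappa)$ is the same expression with $\E A,\E D$ in place of $A,D$. Both matrices have spectrum in $[0,2]$, because $|x^\top Mx|\le\sum_i x_i^2\sum_j|M_{ij}|$ for symmetric $M$. Throughout, $n\ge2$, $r\ge1$, and
\[
C=2840,\qquad \pi_r=2(e^2n)^{-r}\le\min\{e^{-2r},n^{-r}\}.
\]
Statement numbers in \cite{CSST} refer to the arXiv version of November 2020.

\subsection{Related literature on signed clustering and sparse concentration}

\paragraph{Signed clustering.}
The un-normalized methods were analyzed for two equal clusters in \cite{CDGT}. The normalized methods, general $k$ and regularization are treated in \cite{CSST}, from which we take the setting, the parameter choices and the overall plan of combining an eigengap with a perturbation bound. Related analyses are those of Mercado, Tudisco and Hein \cite{MTH}, for a different block model, and of Robertson \cite{Rob}, for two communities.

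\paragraph{Concentration in the sparse regime.}
Feige and Ofek \cite{FO} obtained the $O(\sqrt d)$ spectral bound for a random graph of expected degree $d$ after its high-degree nodes are deleted. They use the method of Kahn and Szemer\'edi \cite{FKS}; see also \cite{LR}. That method discretizes the sphere, separates light from heavy pairs of coordinates, and controls the heavy pairs by a discrepancy property and a case analysis. Recent work on sparse embeddings and tensors includes \cite{Tik,LP,ZZ}.

The closest work to Section~\ref{sec:conc} is that of Le, Levina and Vershynin \cite{LLV}. They bound the $\ell_\infty\to\ell_2$ norm on blocks, pass to the spectral norm on sub-blocks by Grothendieck--Pietsch factorization, and iterate on the exceptional block. The outcome is a partition of the entries into three classes, which yields concentration of the regularized Laplacian. In \cite{CSST}, the Laplacian theorem is quoted for SPONGE, and the partition is quoted and adapted for the Signed Laplacian. Chen, Hu and Li \cite{CHL} sharpen the dependence on the regularization parameter for unsigned graphs, taking the adjacency estimate from \cite{LLV}. Bounds for degree-reweighted adjacency matrices appear in \cite{LLV,CDHT}. The phenomenon behind Theorem~\ref{thm:key} is therefore known, and what we add is the direct proof.

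\paragraph{Borrowed ingredients.}
The union bound over subsets and sign vectors, the split into triangular parts, and the Frobenius estimate for the effect of the degrees all appear in \cite{LLV}. Dyadic decomposition of a test vector is a standard device; see, for example, \cite{BL,ALPT}. Lemma~\ref{lem:dense} follows Oliveira \cite{Oli} and Chung and Radcliffe \cite{CR}. The $k$-means lemma is due to Lei and Rinaldo \cite{LR}.

\subsection{Summary of our main contributions}
The main results of \cite{CSST} are the seven theorems of its Section~3. We prove all seven, with the two corrections described in Remarks~\ref{rem:sponge} and~\ref{rem:lap}.
\begin{enumerate}
\item[(i)] All the sparse results follow from the inequality
\[
|x^\top(A-\E A)x|\le72\sqrt r\,\norm{x}\sqrt{x^\top(D+6dI)x}\qquad\text{for all }x\in\R^n,
\]
which holds with high probability when the edge probabilities are at most $d/n$. Its proof needs no net of the sphere, light and heavy pairs, factorization theorem, or exceptional set of nodes.
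\item[(ii)] Each eigengap comes from two quadratic-form estimates, with no preliminary study of equal clusters. For the Signed Laplacian this removes the balance assumption, confirming the conjecture in \cite[Remark~3.6]{CSST}.
\end{enumerate}
Beyond elementary facts, the proofs quote only the Weyl and Davis--Kahan perturbation bounds and, in the dense regime alone, the matrix Bernstein inequality.

\section{Problem setup}\label{sec:setup}
Write the signed adjacency matrix as $A=A^+-A^-$, where $A^\pm_{ij}=\max\{\pm A_{ij},0\}$. Both algorithms have regularization parameters $\gamma^+,\gamma^-\ge0$, which are set to zero in the dense regime.

\subsection{Clustering via symmetric SPONGE}
Fix $\tp>0$ and $\tm\ge0$. With $L^\pm=L(A^\pm;\gamma^\pm,\gamma^\pm)$, define
\[
P=L^-+\tp I,\qquad Q=L^++\tm I,\qquad T=P^{-1/2}QP^{-1/2},\qquad G_k(T)=P^{-1/2}V_k(T).
\]
The algorithm \SPS{} runs $k$-means on the rows of $G_k(T)$. Replacing $L^\pm$ by the unregularized population matrices $\cL^\pm=\cL(A^\pm;0,0)$ defines $\Pb$, $\Qb$, $\Tb$ and $G_k(\Tb)$.

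\subsection{Clustering via the symmetric Signed Laplacian}
Let $\gamma=\gamma^++\gamma^-$, and put
\[
L_\gamma=L(A;\gamma,\gamma^+-\gamma^-),\qquad \cL_\gamma=\cL(A;\gamma,\gamma^+-\gamma^-).
\]
This algorithm runs $k$-means on the rows of $V_{k-1}(L_\gamma)$. The matrices $L_0$ and $\cL_0$ are called $\overline{L_{sym}}$ and $\cL_{sym}$ in \cite{CSST}.

For either embedding $U$, a \emph{$(1+\xi)$-approximate $k$-means solution} is a matrix $\widetilde U$ with at most $k$ distinct rows, called centers, such that $\norm{\widetilde U-U}_F^2$ is at most $1+\xi$ times its minimum over such matrices. Each node is labeled by its center.

\subsection{Signed Stochastic Block Model (SSBM)}
The nodes are partitioned into nonempty clusters $\cC_1,\dots,\cC_k$ of sizes $n_1,\dots,n_k$, with $k\ge2$. Independently for each pair of distinct nodes, an edge is present with probability $p>0$. Its sign is $+1$ inside a cluster and $-1$ across clusters, and is then flipped with probability $\eta\in[0,1/2)$. Put
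\[
s=\min_i\frac{n_i}{n},\qquad l=\max_i\frac{n_i}{n},\qquad \rho=\frac sl,\qquad \bar d=p(n-1).
\]
Let $\Theta\in\R^{n\times k}$ have columns $\one_{\cC_i}/\sqrt{n_i}$. Its range $\cU$ consists of the vectors that are constant on each cluster.

\section{Summary of main results}\label{sec:results}
In this section the graph is drawn from the SSBM.

\subsection{Symmetric SPONGE}
Let $\beta\in(0,1)$, and assume
\begin{equation}\label{eq:hyp}
\begin{gathered}
n\ge\frac{2(1-\eta)}{s(1-2\eta)},\qquad \beta\ge\frac{4\eta}{s(1-2\eta)+4\eta},\qquad \tp>\frac{16\eta}{\beta s(1-2\eta)},\\
\tm<\frac\beta2\cdot\frac{s(1-2\eta)}{s(1-2\eta)+2\eta}\cdot\min\Big\{\frac1{4(1-\beta)},\frac{\tp}8\Big\}.
\end{gathered}
\end{equation}
Both choices of $\beta$ allowed in \cite[Theorems 3.1 and 3.2]{CSST} satisfy the second inequality. Define
\[
K=\frac{4(2+\tp)(2+\tp+\tm)}{(1-\beta)(1+\tm)(\tp)^2},\qquad
C_2=\max\Big\{\frac1{s(1-2\eta)+2\eta},\frac2{1-l}\Big\}.
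\]
The bound on $\tm$ gives $(1-\beta)(1+\tm)\le1$, so $K\ge\max\{4,16/\tp\}$.

\begin{theorem}[Eigenspace alignment for \SPS]\label{thm:sponge}
Assume \eqref{eq:hyp}. Then $V_k(\Tb)=\Theta R$ and $G_k(\Tb)=\Theta(C^-)^{-1/2}R$, where $R$ is orthogonal and $C^-=\Theta^\top\Pb\Theta\succ0$. For $\delta,\varepsilon\in(0,1)$, there is an orthogonal matrix $O$ with
\begin{equation}\label{eq:sponge}
\norm{V_k(T)-V_k(\Tb)O}\le\delta,\qquad \norm{G_k(T)-G_k(\Tb)O}\le\delta/\sqrt{\tp}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] \textup{(Dense.)} With probability at least $1-2\varepsilon$, if $\gamma^\pm=0$ and $np\ge100K^2C_2\,\delta^{-2}\ln(4n/\varepsilon)$.
\item[(b)] \textup{(Sparse.)} With probability at least $1-2\pi_r$, if $\gamma^\pm=[np(1-\eta)]^{6/7}$ and
\[
np(1-\eta)\ge\big(K(C\sqrt r+4C_2)/\delta\big)^7 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Mis-clustering error for \SPS]\label{thm:spongekm}
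Suppose that \eqref{eq:hyp} and \eqref{eq:sponge} hold, and let $\widetilde U$ be a $(1+\xi)$-approximate $k$-means solution for $G_k(T)$. Put $\Lambda=\tp+2/(1-l)$ and
\[
\cS_i=\Big\{j\in\cC_i:\ \norm{(\widetilde U-G_k(\Tb)O)_{j*}}^2\ge\frac1{4n_i\Lambda}\Big\}.
\]
Then $\sum_i|\cS_i|/n_i\le(16+8\xi)k\delta^2\Lambda/\tp$. If this bound is less than $1$, all nodes outside $\bigcup_i\cS_i$ are labeled correctly, up to a permutation of the labels.
\end{theorem}

\begin{remark}[Comparison with Theorems 3.1--3.3 of \cite{CSST}]\label{rem:sponge}
Those theorems use the constants
\[
C_1=3\,\frac{(3+\tm)(2\sqrt{\tp}+1)+\tp}{(\tp)^2},\qquad C_4=2^{5/2}Cr^2+3\sqrt{2C_2},
\]
with an unspecified absolute constant $C$. Put $K_*=\frac{4C_1(2+\tp)}{3(1-\beta)(1+\tm)}$. Then $K_*\ge K\ge4$ and $C_4^2\ge C\sqrt r+4C_2$.
\begin{enumerate}
\item Their Theorem 3.1 assumes $np\ge81K_*^4C_2\,\delta^{-4}\ln(4n/\varepsilon)$, which implies the condition in (a).
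\item The proof of their Theorem 3.2 leads to the condition $np(1-\eta)\ge K_*^{28}C_4^{14}\delta^{-28}$, which implies the condition in (b). The printed statement has $\max\{1,K_*/(\tp)^2\}$ in place of $K_*$, because the factor $(\tp)^{-2}$ contained in $C_1$ is counted twice. It follows from (b) when $\tp\le1$, but is false for unrestricted $\tp$ (Appendix~\ref{app:counter}).
\item Their Theorem 3.3 has the same sets $\cS_i$, and its bound is $4(1+(\tp)^{-3})$ times ours.
\end{enumerate}
\end{remark}

\subsection{Symmetric Signed Laplacian}
Let $R_{k-1}=V_{k-1}(\Theta^\top\cL_0\Theta)$. The cluster sizes are arbitrary.

\begin{theorem}[Error bound for the regularized Signed Laplacian]\label{thm:laperr}
For $\gamma>0$, with probability at least $1-\pi_r$,
\[
\norm{L_\gamma-\cL_\gamma}\le C\sqrt{\frac r\gamma}\Big(1+\frac{\bar d}\gamma\Big)^2,\qquad
\norm{L_\gamma-\cL_0}\le\norm{L_\gamma-\cL_\gamma}+\frac{\gamma+|\gamma^+-\gamma^-|}{\bar d+\gamma}.
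\]
If $\bar d\ge1$ and $\gamma=\bar d^{\,7/8}$, these bounds give $\norm{L_\gamma-\cL_0}\le5C\sqrt r\,\bar d^{\,-1/8}$.
\end{theorem}

\begin{theorem}[Eigenspace alignment for the Signed Laplacian]\label{thm:lap}
For $\delta\in(0,1/2)$, there is an orthogonal matrix $O$ with
\begin{equation}\label{eq:lap}
\norm{V_{k-1}(L_\gamma)-\Theta R_{k-1}O}\le2\delta
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] \textup{(Dense.)} With probability at least $1-2/n$, if $\gamma=0$ and $np\ge\big(\frac{13}{\delta s(1-2\eta)}\big)^2\ln n$.
\item[(b)] \textup{(Sparse.)} With probability at least $1-\pi_r$, if $\gamma=\bar d^{\,7/8}$ and $\bar d\ge\big(\frac{4C\sqrt r}{\delta s(1-2\eta)}\big)^8$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Mis-clustering error for the Signed Laplacian]\label{thm:lapkm}
Suppose that \eqref{eq:lap} holds, and let $\widetilde U$ be a $(1+\xi)$-approximate $k$-means solution for $V_{k-1}(L_\gamma)$. Put
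\[
\cS_i=\Big\{j\in\cC_i:\ \norm{(\widetilde U-\Theta R_{k-1}O)_{j*}}^2\ge\frac1{2nl}\Big\}.
\]
Then $\sum_i|\cS_i|/n_i\le16(2+\xi)(k-1)\delta^2/\rho$. If this bound is less than $1$, all nodes outside $\bigcup_i\cS_i$ are labeled correctly, up to a permutation of the labels. If $\rho\ge0.9$ and $96(2+\xi)(k-1)\delta^2<1$, both conclusions also hold with the threshold $2/(3n_i)$ in place of $1/(2nl)$.
\end{theorem}

\begin{remark}[Comparison with Theorems 3.4, 3.7, 3.9 and 3.12 of \cite{CSST}]\label{rem:lap}
Their Theorems 3.4, 3.9 and 3.12 assume $\sqrt\rho>1-1/(4k(2+\sqrt k))$. This forces $\rho>0.9$, and hence $1/s\le2k$. The conditions in Theorem~\ref{thm:lap} then follow, respectively, from
\[
np\ge\Big(\frac{2\cdot13\,k}{\delta(1-2\eta)}\Big)^2\ln n,\qquad
np\ge2\Big(\frac{2k(128Cr^2+1)}{\delta(1-2\eta)}\Big)^8 .
\]
These are their hypotheses, with $13$ for the constant that they bound by $43$. Our failure probabilities are smaller, so all three theorems follow.

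Theorem~\ref{thm:laperr} gives their Theorem 3.7, except that the term $|\gamma^+-\gamma^-|$ is missing from the second inequality printed there. It cannot be omitted (Appendix~\ref{app:counter}). The first and third inequalities of that theorem hold as printed.
\end{remark}

\section{Concentration results for signed random graphs}\label{sec:conc}
In this section $A\in\{0,\pm1\}^{n\times n}$ is any symmetric random matrix with zero diagonal and independent entries above the diagonal. We fix $d>0$ with $\E|A_{ij}|\le d/n$ for all $i,j$, and write $W=A-\E A$ and $d_0=\min_i\E D_i$.

\subsection{A degree-weighted bound for the adjacency matrix}\label{sec:key}

\begin{theorem}\label{thm:key}
With probability at least $1-(e^2n)^{-r}$, every $x\in\R^n$ satisfies
\[
|x^\top Wx|\le72\sqrt r\,\norm x\sqrt{x^\top(D+6dI)x}.
\]
\end{theorem}

We measure the fluctuation of a row sum by
\[
h_b(t)=\frac{t^2}{|t|+b},\qquad b>0.
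\]
This function is even, and its derivative $1-b^2/(t+b)^2$ on $[0,\infty)$ is nonnegative and increasing, so it is convex. The denominator has two roles. It makes $h_b$ grow only linearly, so that there are exponential moments to pay for a union bound. After Cauchy--Schwarz, it adds up to the degree of the node.

\begin{lemma}[One row]\label{lem:row}
Let $X=\sum_j(\zeta_j-\E\zeta_j)$, where the $\zeta_j\in[-1,1]$ are independent and $\sum_j\E\zeta_j^2\le v$. If $\lambda,b>0$ and $v\lambda e^\lambda\le b$, then $\E e^{\lambda h_b(X)/4}\le3$.
\end{lemma}

\begin{proof}
For $|\mu|\le\lambda$, Taylor's formula gives $e^{\mu\zeta_j}\le1+\mu\zeta_j+\frac12\mu^2e^\lambda\zeta_j^2$. Hence $\E e^{\mu X}\le e^{\mu^2b/(2\lambda)}$. For $t>0$, Markov's inequality with $\mu=\pm\lambda t/(t+b)$ gives
\[
\Prob(|X|\ge t)\le2\exp\Big(-\frac{\lambda t^2}{t+b}+\frac{\lambda bt^2}{2(t+b)^2}\Big)\le2e^{-\lambda h_b(t)/2}.
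\]
So $Y=e^{\lambda h_b(X)/4}$ satisfies $\Prob(Y\ge y)\le2y^{-2}$ for $y>1$, and $\E Y\le1+\int_1^\infty2y^{-2}\,dy=3$.
\end{proof}

\begin{lemma}[All subsets]\label{lem:sets}
With probability at least $1-(e^2n)^{-r}$, for every nonempty $S\subseteq[n]$ and every $u\in[-1,1]^n$ supported in $S$,
\begin{equation}\label{eq:sets}
\sum_{i\in S}h_b\big((Wu)_i\big)\le320\,r|S|,\qquad\text{where } b=d\sqrt{|S|/n}.
\end{equation}
\end{lemma}

\begin{proof}
The left side is convex in $u$, so it suffices to consider vectors with entries $\pm1$ on $S$. Fix such a pair $(S,u)$, and put
\[
m=|S|,\qquad v=\frac{dm}n,\qquad \lambda=\frac14\ln\frac{en}m,\qquad \Phi(y)=\exp\Big(\frac\lambda4\sum_{i\in S}h_b(y_i)\Big).
\]
Then $v\lambda e^\lambda\le ve^{2\lambda-1}\le b$. Write $W=W_1+W_2$ as the sum of its upper and lower triangular parts. Each part has independent rows, so Lemma~\ref{lem:row} gives $\E\Phi(W_1u)\le3^m$ and $\E\Phi(W_2u)\le3^m$. Since $\Phi$ is convex, $\E\Phi(Wu/2)\le3^m$.

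As $h_b(t)\le4h_b(t/2)$, Markov's inequality shows that \eqref{eq:sets} fails for $(S,u)$ with probability at most $3^me^{-20\lambda rm}=3^m(en/m)^{-5rm}$. There are at most $2^m(en/m)^m$ pairs with $|S|=m$. Together they contribute at most
\[
6^m(en/m)^{(1-5r)m}\le(en/m)^{-2rm}\le(en)^{-2r},
\]
because $6\le(en/m)^2$ and $(en/m)^m$ is increasing on $[1,n]$. Summing over $m$ gives $n(en)^{-2r}\le(e^2n)^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Assume the event of Lemma~\ref{lem:sets}. Given $x$, relabel the nodes so that $|x_1|\ge\dots\ge|x_n|$. For $0\le q\le\log_2n$, let
\[
S_q=\{j\in[n]:j<2^{q+1}\},\qquad a_q=|x_{2^q}|,\qquad b_q=d\sqrt{|S_q|/n},
\]
and let $S_{-1}=\emptyset$. Then $x_{S_q}-x_{S_{q-1}}=a_qu_q$ for some $u_q\in[-1,1]^n$ supported in $S_q\setminus S_{q-1}$. We have
\begin{equation}\label{eq:sums}
\sum_qa_q^2|S_q|\le4\norm x^2,\qquad \sum_q\big(|(Wu_q)_i|+b_q\big)\le D_i+6d\quad\text{for each }i.
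\end{equation}
The first bound holds because $2^{q-1}a_q^2\le\sum_{2^{q-1}<j\le2^q}x_j^2$. For the second, the $u_q$ have disjoint supports, so $\sum_q|(Wu_q)_i|\le\sum_j|W_{ij}|\le D_i+d$. Also $\sum_qb_q\le\sqrt2\,d/(1-2^{-1/2})\le5d$.

Since $W$ is symmetric, telescoping gives
\[
x^\top Wx=\sum_q(x_{S_q}+x_{S_{q-1}})^\top W(x_{S_q}-x_{S_{q-1}}).
\]
By Cauchy--Schwarz, followed by \eqref{eq:sets} and \eqref{eq:sums},
\begin{align*}
|x^\top Wx|&\le2\sum_q\sum_{i\in S_q}|x_i|\,a_q\,|(Wu_q)_i|\\
&\le2\Big(\sum_ix_i^2\sum_q\big(|(Wu_q)_i|+b_q\big)\Big)^{1/2}\Big(\sum_qa_q^2\sum_{i\in S_q}h_{b_q}\big((Wu_q)_i\big)\Big)^{1/2}\\
&\le2\sqrt{x^\top(D+6dI)x}\,\sqrt{1280\,r}\,\norm x .
\end{align*}
Finally, $2\sqrt{1280}<72$.
\end{proof}

\begin{remark}
For $x$ supported on the nodes of degree at most $2d$, the bound is $72\sqrt{8rd}\,\norm x^2$. The argument therefore also proves the $O(\sqrt d)$ estimate of \cite{FO}.
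\end{remark}

\subsection{The regularized Laplacian in the sparse regime}
Applying Theorem~\ref{thm:key} to $|A|$ as well as to $A$ controls the degrees, so no further probabilistic estimate is needed.

\begin{lemma}\label{lem:sparse}
Let $\gamma>0$ and $|\kappa|\le\gamma$. With probability at least $1-\pi_r$,
\[
\norm{L(A;\gamma,\kappa)-\cL(A;\gamma,\kappa)}\le\frac C4\sqrt{\frac r\gamma}\Big(1+\frac d\gamma\Big)^2 .
\]
\end{lemma}

\begin{proof}
Put $\omega=1+d/\gamma$ and $t=72\sqrt{6r\omega/\gamma}$. We prove the bound $4t\omega^{3/2}$, which suffices since $288\sqrt6<C/4$. The left side is at most $2$, so we may assume $t\le1/2$.

Let $F=(D+\gamma I)^{-1/2}$ and $\bar F=(\E D+\gamma I)^{-1/2}$, with diagonals $f,\bar f\in\R^n$. For a unit vector $z$, the vector $x=Fz$ has $\norm x^2\le1/\gamma$ and $x^\top(D+6dI)x\le6\omega$. The matrices $A$ and $|A|$ have the same degrees. Hence, by Theorem~\ref{thm:key}, with probability at least $1-\pi_r$,
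\[
\norm{FWF}\le t\quad\text{and}\quad\norm Z\le t,\qquad\text{where } Z=F(|A|-\E|A|)F .
\]

Let $w=F^{-1}\one$. Then
\[
\norm w^2=\sum_i(\E D_i+\gamma)+w^\top Zw\le n\gamma\omega+\tfrac12\norm w^2,
\]
so $\norm w^2\le2n\gamma\omega$. Moreover,
\[
|f_i-\bar f_i|=\frac{f_i\bar f_i\,|D_i-\E D_i|}{1/f_i+1/\bar f_i}\le\frac{f_i\,|D_i-\E D_i|}\gamma=\frac{|(Zw)_i|}\gamma .
\]
Thus $\norm{f-\bar f}\le t\sqrt{2n\omega/\gamma}$. The entries of $M=\E A+\kappa J/n$ are at most $\gamma\omega/n$ in absolute value, and $\norm f,\norm{\bar f}\le\sqrt{n/\gamma}$. Therefore
\[
\norm{FMF-\bar FM\bar F}_F\le\frac{\gamma\omega}n\norm{ff^\top-\bar f\bar f^\top}_F\le\frac{\gamma\omega}n\cdot2\sqrt{\frac n\gamma}\,\norm{f-\bar f}\le2\sqrt2\,t\omega^{3/2}.
\]
The claim follows from $\cL(A;\gamma,\kappa)-L(A;\gamma,\kappa)=FWF+(FMF-\bar FM\bar F)$.
\end{proof}

\begin{lemma}[Bias of the regularization]\label{lem:bias}
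If $d_0>0$, then $\norm{\cL(A;\gamma,\kappa)-\cL(A;0,0)}\le2\gamma/d_0$. If $\E D=d_0I$, the bound improves to $(\gamma+|\kappa|)/(d_0+\gamma)$.
\end{lemma}

\begin{proof}
Let $\cN=I-\cL(A;0,0)$ and $H=\bar F(\E D)^{1/2}$, both of norm at most $1$. The difference equals $(\cN-H\cN H)-\frac\kappa n\bar f\bar f^\top$. The last term has norm at most $|\kappa|/(d_0+\gamma)$. The first has norm at most
\[
2\norm{I-H}=2\big(1-(1+\gamma/d_0)^{-1/2}\big)\le\gamma/d_0,
\]
and equals $\frac\gamma{d_0+\gamma}\cN$ when $\E D=d_0I$.
\end{proof}

\subsection{The Laplacian in the dense regime}

\begin{lemma}\label{lem:dense}
Let $\varepsilon\in(0,1]$ and $d_0\ge6\ln(4n/\varepsilon)$. With probability at least $1-\varepsilon$, the matrix $D$ is invertible and
\[
\norm{L(A;0,0)-\cL(A;0,0)}\le7\sqrt{\ln(4n/\varepsilon)/d_0}.
\]
\end{lemma}

\begin{proof}
Consider
\begin{align*}
Z_1&=(\E D)^{-1/2}W(\E D)^{-1/2}=\sum_{i<j}W_{ij}\frac{e_ie_j^\top+e_je_i^\top}{\sqrt{\E D_i\,\E D_j}},\\
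Z_2&=(\E D)^{-1}D-I=\sum_{i<j}\big(|A_{ij}|-\E|A_{ij}|\big)\Big(\frac{e_ie_i^\top}{\E D_i}+\frac{e_je_j^\top}{\E D_j}\Big).
\end{align*}
In each sum the terms are independent, centered, and of norm at most $2/d_0$. Their expected squares add up to a diagonal matrix with entries at most $1/d_0$. Put $t=\sqrt{3\ln(4n/\varepsilon)/d_0}\le3/4$. By Theorem~\ref{thm:bernstein}, $\norm{Z_1},\norm{Z_2}\le t$ except with probability $4ne^{-d_0t^2/3}=\varepsilon$.

On this event $D$ is invertible, and $H=(I+Z_2)^{1/2}$ satisfies $\norm{H-I}\le t$. Let $N=I-L(A;0,0)$ and $\cN=I-\cL(A;0,0)$. Then $HNH=\cN+Z_1$ and $\norm N\le1$, so $\norm{N-\cN}\le t(2+t)+t\le4t$.
\end{proof}

\section{Analysis of symmetric SPONGE}\label{sec:sponge}
Assume \eqref{eq:hyp}. A node of $\cC_i$ has expected positive and negative degrees
\begin{equation}\label{eq:deg}
\begin{aligned}
p\big(n_i(1-2\eta)+n\eta-(1-\eta)\big)&\ge\tfrac12np\,\big(s(1-2\eta)+2\eta\big),\\
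p\big((n-n_i)(1-\eta)+(n_i-1)\eta\big)&\ge\tfrac12np\,(1-l).
\end{aligned}
\end{equation}
In particular, $d_0\ge np/(2C_2)$ for both $A^+$ and $A^-$. We write $D^\pm$ for their degree matrices.

\subsection{The spectral gap}

\begin{lemma}\label{lem:spongegap}
Let $a=(1+\tm)/(2+\tp)$. The spaces $\cU$ and $\cU^\perp$ are invariant under $\Pb$ and $\Tb$. Moreover, $\Tb\preceq\beta aI$ on $\cU$ and $\Tb\succeq aI$ on $\cU^\perp$.
\end{lemma}

\begin{proof}
Each $\E A^\pm$ is a block-constant matrix minus a multiple of $I$, and expected degrees are constant on clusters. This gives the invariance.

On $\cU^\perp$ we have $\E A^+=-p(1-\eta)I$, so $\Qb\succeq(1+\tm)I$. Since $\Pb\preceq(2+\tp)I$, we get $\Tb\succeq aI$ there.

For $x\in\cU$, only pairs in different clusters contribute to the Laplacian form, so
\[
x^\top(\E D^+-\E A^+)x=p\eta\sum_{i<j}(x_i-x_j)^2\le np\eta\norm x^2 .
\]
By \eqref{eq:deg}, $\cL^+\preceq\theta I$ on $\cU$, where $\theta=2\eta/(s(1-2\eta)+2\eta)$. Since $\Pb\succeq\tp I$, it remains to check that $(\theta+\tm)/\tp\le\beta a$. This is the inequality
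\[
(1-\beta)\tp\tm+2\tm+2\theta\le(\beta-\theta)\tp .
\]
Put $w=\beta(1-\theta)\tp/2$. The conditions on $\tp,\tm$ bound the three terms on the left by $w/4$, $w/4$ and $w/2$. The condition on $\beta$ reads $\beta\ge2\theta/(1+\theta)$, which is equivalent to $w\le(\beta-\theta)\tp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sponge}}
Lemma~\ref{lem:spongegap} gives the formulas for $V_k(\Tb)$ and $G_k(\Tb)$, and an eigengap of at least $(1-\beta)a$. Let $\Delta=\max_\pm\norm{L^\pm-\cL^\pm}$.

We have $P,\Pb\succeq\tp I$. The formula $P^{-1/2}=\frac1\pi\int_0^\infty(P+tI)^{-1}t^{-1/2}\,dt$ and the resolvent identity therefore give
\[
\norm{P^{-1/2}-\Pb^{-1/2}}\le\frac\Delta\pi\int_0^\infty\frac{dt}{(\tp+t)^2\sqrt t}=\frac\Delta{2(\tp)^{3/2}}.
\]
Replace $Q$ by $\Qb$ in $T$, and then replace the two outer factors in turn. As $\norm{\Qb}\le2+\tm$,
\[
\norm{T-\Tb}\le\frac\Delta{\tp}+\frac{(2+\tm)\Delta}{(\tp)^2}=\frac{(1-\beta)a}4\,K\Delta .
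\]
Lemma~\ref{lem:dk} now provides $O$ with $\norm{V_k(T)-V_k(\Tb)O}\le\frac34K\Delta$. Using $K\ge16/\tp$, we also get
\[
\norm{G_k(T)-G_k(\Tb)O}\le\frac{3K\Delta}{4\sqrt{\tp}}+\frac\Delta{2(\tp)^{3/2}}\le\frac{K\Delta}{\sqrt{\tp}} .
\]
It thus suffices to show $\Delta\le\delta/K$.

In case (a), $d_0\ge50K^2\delta^{-2}\ln(4n/\varepsilon)$ for both $A^+$ and $A^-$. Lemma~\ref{lem:dense} gives $\Delta\le\delta/K$ with probability at least $1-2\varepsilon$.

In case (b), apply Lemmas~\ref{lem:sparse} and~\ref{lem:bias} to $A^\pm$ with $d=np(1-\eta)\ge1$ and $\gamma=\kappa=d^{6/7}$. With probability at least $1-2\pi_r$,
\[
\Delta\le\frac C4\sqrt r\,d^{-3/7}\big(2d^{1/7}\big)^2+4C_2\,d^{-1/7}=(C\sqrt r+4C_2)\,d^{-1/7}\le\delta/K .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:spongekm}}
On $\cC_i$, every row of $G_k(\Tb)O$ equals $X_i=n_i^{-1/2}e_i^\top(C^-)^{-1/2}RO$. Since $C^-\preceq(2+\tp)I\preceq\Lambda I$, we have $\norm{X_i-X_j}^2\ge1/(n_i\Lambda)$ for $j\ne i$. Apply Lemma~\ref{lem:km} with $\sigma_i^2=1/(n_i\Lambda)$ and $\norm{G_k(T)-G_k(\Tb)O}_F^2\le k\delta^2/\tp$.\qed

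\section{Analysis of the symmetric Signed Laplacian}\label{sec:lap}

\subsection{The expected Signed Laplacian}

\begin{lemma}\label{lem:lapgap}
The $(k-1)$-th and $k$-th smallest eigenvalues of $\cL_0$ differ by at least $2s(1-2\eta)$, and one can take $V_{k-1}(\cL_0)=\Theta R_{k-1}$. Rows of this matrix from different clusters are at squared distance at least $2/(nl)$.
\end{lemma}

\begin{proof}
Let $v=(\sqrt{n_1},\dots,\sqrt{n_k})^\top$ and $B=2\operatorname{diag}(n_1,\dots,n_k)-vv^\top$. Then $\E D=\bar dI$ and $\E A=p(1-2\eta)(\Theta B\Theta^\top-I)$, so
\[
\cL_0=I-\frac{1-2\eta}{n-1}\big(\Theta B\Theta^\top-I\big).
\]
For $y\perp v$ we have $y^\top By\ge2ns\norm y^2$. For $y=(n_i^{-1/2})_i$ we have $y^\top By=2k-k^2\le0$. Hence $B$ has $k-1$ eigenvalues that are at least $2ns$, and one eigenvalue $-\mu\le0$. The remaining eigenvalues of $\Theta B\Theta^\top$ are zero. This proves the first sentence.

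Let $z$ be a unit eigenvector of $B$ for $-\mu$. Then $R_{k-1}R_{k-1}^\top=I-zz^\top$, and the eigenvalue equation gives $z_i/\sqrt{n_i}=v^\top z/(2n_i+\mu)$. Take $i\ne j$ with $t=n_i/n_j\le1$. Since $(2n_i+\mu)/(2n_j+\mu)\in[t,1]$ and $z_i^2\le1$, the squared distance between the rows for $\cC_i$ and $\cC_j$ is
\[
\frac1{n_i}+\frac1{n_j}-\Big(\frac{z_i}{\sqrt{n_i}}-\frac{z_j}{\sqrt{n_j}}\Big)^2\ge\frac{1+t-(1-t)^2}{n_i}\ge\frac{2t}{n_i}=\frac2{n_j}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:laperr} and~\ref{thm:lap}}
Apply Lemmas~\ref{lem:sparse} and~\ref{lem:bias} with $\kappa=\gamma^+-\gamma^-$, $d=np\le2\bar d$ and $\E D=\bar dI$. This gives the first two bounds of Theorem~\ref{thm:laperr}. For $\bar d\ge1$ and $\gamma=\bar d^{\,7/8}$, they yield
\[
\norm{L_\gamma-\cL_0}\le4C\sqrt r\,\bar d^{\,-3/16}+2\bar d^{\,-1/8}\le5C\sqrt r\,\bar d^{\,-1/8}.
\]

By Lemmas~\ref{lem:lapgap} and~\ref{lem:dk}, the bound \eqref{eq:lap} holds as soon as
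\[
\norm{L_\gamma-\cL_0}\le\tfrac43\,\delta s(1-2\eta).
\]
In case (b) this follows from the previous display. In case (a), use Lemma~\ref{lem:dense} with $\varepsilon=2/n$. Here $\ln(4n/\varepsilon)\le3\ln n$ and $d_0\ge np/2\ge18\ln n$. Hence
\[
\norm{L_0-\cL_0}\le7\sqrt{\frac{6\ln n}{np}}\le\frac{7\sqrt6}{13}\,\delta s(1-2\eta),
\]
and $7\sqrt6/13<4/3$.\qed

\subsection{Proof of Theorem~\ref{thm:lapkm}}
Let $U=V_{k-1}(L_\gamma)$ and $\overline U=\Theta R_{k-1}O$, so that $\norm{U-\overline U}_F^2\le4(k-1)\delta^2$. By Lemma~\ref{lem:lapgap}, we may apply Lemma~\ref{lem:km} with $\sigma_i^2=2/(nl)$. This gives the first two assertions.

For the last assertion, raising the threshold only shrinks $\cS_i$. We must therefore check only that the mis-clustered nodes remain in these sets. Lemma~\ref{lem:km} gives $\norm{\widetilde U-\overline U}_F^2<1/12$, so every cluster contains a node whose row error is below $(12ns)^{-1/2}<(2nl)^{-1/2}$. That node is labeled correctly. Hence each center lies within $(12ns)^{-1/2}$ of the true row of its cluster. A mis-clustered node of $\cC_i$ thus has row error at least
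\[
\sqrt{\frac2{nl}}-\frac1{\sqrt{12ns}}=\frac{\sqrt{2\rho}-12^{-1/2}}{\sqrt{ns}}>\frac1{\sqrt{n_i}},
\]
whose square exceeds $2/(3n_i)$.\qed

\section{Concluding remarks and future research directions}\label{sec:end}
Both sparse guarantees rest on Theorem~\ref{thm:key}, which uses only independence and an upper bound on the edge probabilities. It therefore applies equally to other signed or unsigned block models.

We kept the regularization exponents $6/7$ and $7/8$ of \cite{CSST} so as to analyze the same algorithms, and we did not optimize exponents or constants. Theorem~\ref{thm:key} depends on the largest edge probability, which is wasteful when one cluster is very small. This is why the dense case uses matrix Bernstein. It would be interesting to find an equally short argument that covers both regimes without this loss.

\begin{thebibliography}{ALPT10}
\small

\bibitem[ALPT10]{ALPT} R.~Adamczak, A.~E.~Litvak, A.~Pajor and N.~Tomczak-Jaegermann, \emph{Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles}, J. Amer. Math. Soc. 23 (2010), 535--561.

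\bibitem[ACBL13]{ACBL} A.~A.~Amini, A.~Chen, P.~J.~Bickel and E.~Levina, \emph{Pseudo-likelihood methods for community detection in large sparse networks}, Ann. Statist. 41 (2013), 2097--2122.

\bibitem[BL06]{BL} Y.~Bilu and N.~Linial, \emph{Lifts, discrepancy and nearly optimal spectral gap}, Combinatorica 26 (2006), 495--519.

\bibitem[CDHT25]{CDHT} H.~Chen, J.~Ding, Y.~Hua and S.~Tiegel, \emph{Improved robust estimation for Erd\H{o}s--R\'enyi graphs: the sparse regime and optimal breakdown point}, arXiv:2503.03923.

\bibitem[CHL25]{CHL} Y.~Chen, X.~Hu and P.~Li, \emph{On concentration inequality of the Laplacian matrix of Erd\H{o}s--R\'enyi graphs}, arXiv:2502.02248.

\bibitem[CR11]{CR} F.~Chung and M.~Radcliffe, \emph{On the spectra of general random graphs}, Electron. J. Combin. 18 (2011), P215.

\bibitem[CDGT19]{CDGT} M.~Cucuringu, P.~Davies, A.~Glielmo and H.~Tyagi, \emph{SPONGE: a generalized eigenproblem for clustering signed networks}, AISTATS 2019; arXiv:1904.08575.

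\bibitem[CSST20]{CSST} M.~Cucuringu, A.~V.~Singh, D.~Sulem and H.~Tyagi, \emph{Regularized spectral methods for clustering signed networks}, arXiv:2011.01737 (2020); J. Mach. Learn. Res. 22(264) (2021), 1--79.

\bibitem[DK70]{DK} C.~Davis and W.~M.~Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal. 7 (1970), 1--46.

\bibitem[FO05]{FO} U.~Feige and E.~Ofek, \emph{Spectral techniques applied to sparse random graphs}, Random Structures Algorithms 27 (2005), 251--275.

\bibitem[FKS89]{FKS} J.~Friedman, J.~Kahn and E.~Szemer\'edi, \emph{On the second eigenvalue of random regular graphs}, STOC 1989, 587--598.

\bibitem[KSL+10]{KSL} J.~Kunegis, S.~Schmidt, A.~Lommatzsch, J.~Lerner, E.~W.~De~Luca and S.~Albayrak, \emph{Spectral analysis of signed graphs for clustering, prediction and visualization}, SDM 2010, 559--570.

\bibitem[LLV17]{LLV} C.~M.~Le, E.~Levina and R.~Vershynin, \emph{Concentration and regularization of random graphs}, Random Structures Algorithms 51 (2017), 538--561.

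\bibitem[LR15]{LR} J.~Lei and A.~Rinaldo, \emph{Consistency of spectral clustering in stochastic block models}, Ann. Statist. 43 (2015), 215--237.

\bibitem[LP26]{LP} K.~Lucca and L.~Pesenti, \emph{Norm bounds for sparse random tensors and spectral gap of random hypergraphs}, arXiv:2607.07308.

\bibitem[MTH19]{MTH} P.~Mercado, F.~Tudisco and M.~Hein, \emph{Spectral clustering of signed graphs via matrix power means}, ICML 2019; arXiv:1905.06230.

\bibitem[Oli09]{Oli} R.~I.~Oliveira, \emph{Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges}, arXiv:0911.0600.

\bibitem[Rob24]{Rob} S.~J.~Robertson, \emph{Matrix concentration for random signed graphs and community recovery in the signed stochastic block model}, arXiv:2412.20620.

\bibitem[Tik26]{Tik} K.~Tikhomirov, \emph{Level-set entropy and sparse randomized embeddings}, arXiv:2607.23017.

\bibitem[Tro12]{Tro} J.~A.~Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012), 389--434.

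\bibitem[ZZ26]{ZZ} Z.~Zhou and Y.~Zhu, \emph{Sharp spectral norm concentration and regularization of sparse random tensors}, arXiv:2609.20520.

\end{thebibliography}

\appendix

\section{Standard tools}\label{app:tools}

\begin{theorem}[Matrix Bernstein, {\cite[Theorem 1.4]{Tro}}]\label{thm:bernstein}
Let $Y_1,\dots,Y_m$ be independent, centered, symmetric $n\times n$ random matrices with $\norm{Y_i}\le b$ and $\norm{\sum_i\E Y_i^2}\le v$. Then, for $t>0$,
\[
\Prob\Big(\Big\lVert\sum_iY_i\Big\rVert\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
\end{theorem}

\begin{lemma}[Davis--Kahan]\label{lem:dk}
Let $M,\overline M$ be symmetric, and suppose that the $m$-th and $(m+1)$-th smallest eigenvalues of $\overline M$ differ by at least $g>0$. Then some orthogonal $O$ satisfies
\[
\norm{V_m(M)-V_m(\overline M)O}\le3\norm{M-\overline M}/g .
\]
\end{lemma}

\begin{proof}
Let $t=\norm{M-\overline M}$, and let $\varphi\in[0,\pi/2]$ be the largest principal angle between the two eigenspaces. If $t<g/2$, Weyl's inequality and the $\sin\Theta$ theorem \cite{DK} give $\sin\varphi\le t/(g-t)\le2t/g$. Otherwise $\sin\varphi\le2t/g$ is trivial. Choosing $O$ to align the principal vectors gives the error $2\sin(\varphi/2)\le\sqrt2\sin\varphi$.
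\end{proof}

\begin{lemma}[Approximate $k$-means, {\cite[Lemma 5.3]{LR}}]\label{lem:km}
Suppose that $\overline U_{j*}=X_i$ for $j\in\cC_i$, and that $\norm{X_i-X_{i'}}\ge\sigma_i>0$ for $i'\ne i$. Let $\widetilde U$ be a $(1+\xi)$-approximate $k$-means solution for $U$, and let $\cS_i=\{j\in\cC_i:\norm{\widetilde U_{j*}-X_i}\ge\sigma_i/2\}$. Then
\[
\frac14\sum_i|\cS_i|\sigma_i^2\le\norm{\widetilde U-\overline U}_F^2\le(4+2\xi)\norm{U-\overline U}_F^2 .
\]
If $|\cS_i|<n_i$ for every $i$, all nodes outside $\bigcup_i\cS_i$ are labeled correctly, up to a permutation of the labels.
\end{lemma}

\begin{proof}
The first inequality is immediate. Since $\overline U$ has $k$ distinct rows, $\norm{\widetilde U-U}_F^2\le(1+\xi)\norm{\overline U-U}_F^2$. The second then follows from $\norm{Y+Z}_F^2\le2\norm Y_F^2+2\norm Z_F^2$.

The $k$ open balls of radius $\sigma_i/2$ about the $X_i$ are disjoint. If $|\cS_i|<n_i$ for all $i$, each ball contains a center, and hence exactly one. All nodes of $\cC_i\setminus\cS_i$ are assigned to the center in the $i$-th ball.
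\end{proof}

\section{Why the two corrections are needed}\label{app:counter}

\paragraph{The sparsity condition in Theorem 3.2 of \cite{CSST}.}
Let $n$ be a large multiple of $4$. Take two equal clusters and
\[
1-2\eta=\frac4n,\qquad \beta=\frac{4\eta}{s(1-2\eta)+4\eta},\qquad \tm=0,\qquad r=2,\qquad \delta=\frac14 .
\]
The conditions on $n$ hold and $C_2=4$. For fixed $n$, the quantity $K_*$ stays bounded as $\tp\to\infty$. We can therefore choose an admissible $\tp$ with $K_*\le(\tp)^2$. Whatever the absolute constant in $C_4$, the printed condition then permits $p=c/n$ with $c$ independent of $n$.

Consider two bisections that cut each other in half, with normalized membership matrices $\Theta,\Theta'$. The Kullback--Leibler divergence between the two graph laws is at most
\[
\binom n2p\,(1-2\eta)\ln\frac{1-\eta}\eta=O(1/n).
\]
By Pinsker's inequality, their total variation distance tends to zero. Under each law, the printed conclusion would hold with probability at least $1-2e^{-2}>0.7$. For large $n$, some graph would therefore satisfy both conclusions, giving $\norm{\Theta O-\Theta'O'}\le1/2$ for orthogonal $O,O'$. But the $\pm1$ vector of the first bisection lies in the range of $\Theta$ and is orthogonal to the range of $\Theta'$. This norm is thus at least $1$, a contradiction.

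\paragraph{The bias term in Theorem 3.7 of \cite{CSST}.}
The printed inequality is
\[
\norm{L_\gamma-\cL_0}\le\frac{Cr^2}{\sqrt\gamma}\Big(1+\frac{\bar d}\gamma\Big)^{5/2}+\frac{32\sqrt{2r}}{\sqrt\gamma}+\frac8{\sqrt{\bar d}}+\frac\gamma{\bar d+\gamma}.
\]
Take three equal clusters, $p=1$, $\eta=0$, $\gamma^+=n-1$ and $\gamma^-=0$. The graph is deterministic, and $A\one=-(n/3+1)\one$. So $\one$ is an eigenvector of both $L_\gamma$ and $\cL_0$, with eigenvalues tending to $2/3$ and $4/3$. The left side is therefore at least $2/3-o(1)$. For any fixed $C$ and $r$, the right side tends to $1/2$.

\end{document}
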